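# What Repeated Words Determine about a Semantic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embedding has been explained as the recovery of a latent metric from a random walk, assuming a corpus so long that all pairs of words co-occur. We determine exactly when recovery is possible. In our setting, $n$ words lie at random on a closed manifold or smooth convex body of dimension $d\ge2$. The walk is reversible with step size $\sigma\to0$, and the word weights $w_i$ are arbitrary subject to $\max_i w_i\log n=o(\sigma^{d+2})$. For tokens many mixing times apart in a text of length $m$, distances at a scale $r\gg\sigma$ can be recovered if and only if $(r/\sigma)^2\sum_i w_i\min(1,mw_i)\to\infty$. The criterion has no logarithmic slack and is attained in polynomial time. We then study a single sentence in the diffusion limit, where repetitions are infinitely many, and find a different obstruction. A Brownian path of finite duration in dimension two or three is not determined, up to isometry, by the pairs of times at which it meets itself.

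## 1 Introduction

A text does not display the coordinates of its words. If the names of the words are arbitrary, it reveals only which tokens are repetitions of which others. Any geometry that an embedding algorithm finds must come from this pattern.

Hashimoto, Alvarez-Melis and Jaakkola (2016) gave the question a precise form. They modeled text as a random walk on a semantic space and used Varadhan's formula to relate log co-occurrences to squared distances. Their argument lets the corpus grow until every pair of words has been seen often. It leaves open what a finite text determines.

Finite-sample results are known for related problems. Qiu et al. (2020) prove concentration of co-occurrence matrices. Zhang and Wang (2020) estimate low-rank chains on $n$ states, with bounds that become informative once the length exceeds $n$ times the mixing time. Sanders et al. (2020) show that accurate clustering of block Markov chains with fixed parameters takes $m\gg n$ steps. Huang et al. (2024) reconstruct manifolds from fully observed random geometric graphs. These results do not give metric recovery from a text in which almost every token is the only occurrence of its word.

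In this work we study the pattern of repetitions directly. Our contributions are the following.

- We give a necessary and sufficient condition for metric recovery at each scale above the step size. It holds for every space, link function and frequency profile in the model of Section 2. With equal weights, the global geometry is recoverable exactly when $m\gg n\sigma^2$.
- We attain this condition in polynomial time by applying the log co-occurrence formula to learned classes of passages (Section 3).
- We prove that a Brownian path in dimension two or three is not determined by its self-intersections. Almost surely, the conditional law of its shape has no atoms (Section 4).

## 2 Metric recovery from a finite text

### 2.1 Random walk model

Let $M$ be a closed connected smooth Riemannian manifold, or a convex body in $\mathbb R^d$ with smooth boundary. It has dimension $d\ge2$, distance $\rho$ and diameter 1. Fix a smooth positive density $p$ and a measurable link $h$ with $c\mathbf 1_{[0,c]}(u)\le h(u)\le Ce^{-cu}$.

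Words have independent positions $x_1,\dots,x_n\sim p$ and deterministic weights $w_i>0$ that sum to one. Put
$$H(x,y)=\sigma^{-d}h(\rho(x,y)^2/\sigma^2),\qquad Z(x)=\sum_jw_jH(x,x_j).$$
The text $X_1,\dots,X_m$ is the stationary Markov chain with transitions
$$P(i,j)=w_jH(x_i,x_j)/Z(x_i).\tag{1}$$
It is reversible, with stationary law $\pi_i\propto w_iZ(x_i)$. As $n\to\infty$ we assume
$$\sigma\to0,\qquad w_{\max}\log n=o(\sigma^{d+2}).\tag{2}$$
For equal weights, this is the scaling assumed by Hashimoto et al. (2016, Appendix A).

### 2.2 The recovery criterion

The mixing time has order $\sigma^{-2}$. Fix locations $s<t$ in the text with $\sigma^2\min(s,t-s,m-t)\to\infty$, and let $\rho_*=\rho(x_{X_s},x_{X_t})$.

A *scale* $r$ is either a constant in $(0,1]$ or a sequence with $r\to0$ and $r/\sigma\to\infty$. The metric is *recoverable at scale $r$* if some estimator $\hat\rho$, computed from the text, satisfies
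$$\mathbb P\big(|\hat\rho-\rho_*|>\varepsilon r\ \big|\ \rho_*\le r\big)\to0\quad\text{for every }\varepsilon>0 .$$
The case $r=1$ concerns typical pairs of tokens, and small $r$ concerns near neighbors. The estimator may be randomized and may know everything except the positions.

Define the *repetition rate*
$$q=\sum_iw_i\min(1,mw_i).$$
It measures the share of the text taken up by words that occur more than once.

**Theorem 1.** *In the model (1)–(2), the metric is recoverable at scale $r$ if and only if $qr^2/\sigma^2\to\infty$.*

The walk needs about $r^2/\sigma^2$ steps to travel distance $r$. The condition asks that it meet a growing number of repeated words on the way, however slowly that number grows.

**Corollary 2.** *Under the same assumptions:*

1. *With equal weights, recovery at scale $r$ is possible if and only if $m\gg n\sigma^2/r^2$.*
2. *With $w_i\propto i^{-\beta}$ and $\frac12<\beta<1$, it is possible if and only if $m\gg n(\sigma/r)^{2\beta/(1-\beta)}$.*
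3. *If $M$ is a convex body and $q/\sigma^2\to\infty$, the positions of the $m$ tokens can be estimated up to a rigid motion, with mean squared error tending to zero in probability.*

For example, with $d=2$, equal weights and $\sigma=n^{-1/4}\log n$, the global threshold is $\sqrt n\log^2n$ tokens.

## 3 Recovering distances with class co-occurrences

Near the threshold, word counts are too sparse for their logarithms to be useful. We instead count classes, as in Brown et al. (1992), and classify passages rather than words.

The algorithm takes a window $\ell$ and an accuracy parameter $R$. Put
$$L=\lfloor\ell/R^2\rfloor,\qquad B=\lfloor m/100L\rfloor,\qquad \tau=\kappa\sigma^2\ell,\qquad \kappa=\frac{\int|z|^2h(|z|^2)\,dz}{2d\int h(|z|^2)\,dz}.$$
A *passage* $\omega$ is a string of $L$ consecutive tokens, and $\#_i(\omega)$ counts word $i$ in it. Choose four parts of the text, numbered 0 to 3. Each has length $2LB$ and lies at distance of order $m$ from the others and from $s,t$. For a $B\times B$ matrix $G$, let $\|G\|_*$ be the maximum of $B^{-2}\sum G_{ab}\langle y_a,y'_b\rangle$ over unit vectors $y_a,y_b'$.

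1. **Compare passages.** Let $\#_i^0$ count word $i$ in part 0, and set
$$W(\omega,\omega')=\sum_i\frac{\#_i(\omega)\,\#_i(\omega')}{1+\#_i^0}.$$
Cut parts 1 and 2 into passages and keep every second one, obtaining $\omega_1,\dots,\omega_B$ and $\omega'_1,\dots,\omega'_B$. Let $W_{ab}=W(\omega_a,\omega'_b)$, with mean entry $\overline W$.
2. **Flatten.** Find a matrix $S$ with nonnegative entries that minimizes the largest entry $S_{\max}$ subject to $\|W-S\|_*\le\overline W/R$. This is a semidefinite program.
3. **Classify.** Draw $J=\lceil RS_{\max}/\overline W\rceil$ independent uniform pairs $(b_k,U_k)\in[B]\times[0,1]$. The label of $a$ is the first $k$ with $U_kS_{\max}<S_{ab_k}$. To classify a new passage $\omega$, draw $a$ with probability proportional to $W(\omega,\omega_a)$ and take its label. Use class 0 if either step fails.
4. **Count.** Classify all passages of part 3. Let $C_{uv}$ count the times $k$ at which a passage of class $u$ ends and one of class $v$ starts at $k+2\ell$. If the passages starting at $s,t$ have classes $u,v$, output
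$$\hat\rho^{\,2}=4\tau\,(\log C_{uu}+\log C_{vv}-2\log C_{uv}),$$
or zero if this is negative or undefined.

Given $\ell$ and $R$, the model enters only through $\tau$, which sets the unit of length.

**Proposition 3.** *Assume (2) and $qr^2/\sigma^2\to\infty$. Let $\ell=\lfloor\theta r^2/\sigma^2\rfloor$, and let $R\to\infty$ with $\log R=o(\log(q\ell))$. Then $\hat\rho$ recovers the metric at scale $r$. Here $\theta>0$ is any constant if $r\to0$, and $\theta\to0$ sufficiently slowly if $r$ is constant.*

Step 2 is a dense model construction in the sense of Green and Tao (2008). The use of Grothendieck's inequality on very sparse graphs follows Guédon and Vershynin (2016). Step 3 is correlated sampling (Kleinberg and Tardos, 2002).

## 4 A single sentence in the diffusion limit

The obstruction in Theorem 1 is a long run of words that occur only once. To see whether a shortage of repetitions is the only obstruction, consider an idealized sentence in which every point of $\mathbb R^d$ is a word. The sentence is a standard Brownian path $(Y_t)_{0\le t\le1}$, and the reader sees
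$$\mathcal I=\{(s,u):s<u,\ Y_s=Y_u\}.$$
For $d\ge4$ this set is empty. For $d=2,3$, every time interval contains infinitely many repetitions.

**Theorem 4.** *Let $d\in\{2,3\}$. Almost surely, the conditional law of $Y$ given $\mathcal I$ assigns probability zero to every congruence class of paths. For $d=3$, the conditional law of $|Y_1|$ is almost surely absolutely continuous.*

The path bends at its cut times, where past and future do not meet. A rotation at one cut time can create new intersections at arbitrarily small scales. We therefore spread the rotation over a fractal set of cut times and switch it off wherever the path nearly touches itself.

Bäumler and Hutchcroft (2026) and Shiraishi (2026) study $\mathcal I$ and the geometry it induces. We know of no earlier answer to whether it determines the path. Our proof combines pivot moves (Madras and Sokal, 1988) with integration by parts in the style of Malliavin. Deformations that slow down near hard constraints were used by Richthammer (2007).

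## 5 Discussion

Within the model, one number fixes the resolution of a corpus. Among scales $r\gg\sigma$, the metric is determined exactly when $r\gg\sigma/\sqrt q$.

The results have limits. Theorem 1 concerns typical tokens of a reversible walk, and condition (2) excludes very frequent words. It does not show that `word2vec` or `GloVe` attains the threshold. Theorem 4 concerns the limiting process, and we do not transfer it to finite vocabularies.

## Appendix

## A Estimates for the walk

Norms and inner products are in $L^2(\pi)$. Write
$$K_k(i,j)=P^k(i,j)/\pi_j,\qquad \mathcal E(f)=\|f\|^2-\|Pf\|^2,\qquad \pi_\infty=p^2\Big/\!\int p^2 .$$
The *continuum walk* has transition density $H(y,y')p(y')/Z_\infty(y)$, where $Z_\infty(y)=\int H(y,\cdot)p$. Fix a smooth Euclidean embedding $\iota$ of $M$, taking the identity for a convex body. Note that (2) gives $n\ge\sigma^{-d-2}$ for large $n$.

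**Lemma 5.** *For large $n$, with probability at least $1-n^{-2}$, the following hold.*

*(a) $Z\asymp1$ on $M$ and $\pi_i\asymp w_i$. Balls of radius $\delta\in[\sigma,1]$ have $\pi$-mass $\asymp\delta^d$.*

*(b) From any start, the mean squared displacement after $k$ steps is at most $C\sigma^2k$.*

*(c) For $\delta\in[\sigma,1]$ there is a partition into cells of mass $\asymp\delta^d$ whose averaging operator satisfies $\|f-A_\delta f\|^2\le C(\delta/\sigma)^2\mathcal E(f)$. The partition for $\sigma$ refines the others.*

*(d) $K_k\le C(1+(\sigma^2k)^{-d/2})$ for $k\ge1$. The absolute spectral gap is at least $c\sigma^2$, and $|K_k-1|\le Ce^{-c\sigma^2k}$ for $k\ge\sigma^{-2}$.*

*Parts (b) and (d) also hold for the continuum walk.*

*Proof.* Take a maximal $c_0\sigma$-separated set, with $c_0$ small, and call its Voronoi cells *small*. By Bernstein's inequality and (2), every small cell $Q$ has weight $(1+o(1))\int_Qp$. This gives (a), and shows that a step has third absolute moment $O(\sigma^3)$.

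Let $z_j$ be the normal coordinates of $x_j$ at $x_i$, and let $\phi$ be a monomial of degree at most two. Bernstein's inequality also puts $\sum_jw_jH(x_i,x_j)\phi(z_j/\sigma)$ within $C(w_{\max}\sigma^{-d}\log n)^{1/2}=o(\sigma)$ of its continuum value, for all $i$. Call the positions *regular* when these estimates hold. The rest of the proof is deterministic.

In the interior, small cells have $\pi$-mass $(1+o(1))\int_Q\pi_\infty$. A step there has mean $2\kappa\sigma^2\nabla\log p+o(\sigma^2)$ and second moment $2\kappa\sigma^2I+o(\sigma^2)$. At distance $u$ from the boundary, comparison with the supporting half-space gives the mean
$$a\mathbf n+O(\sigma^2),\qquad 0\le a\le C\sigma e^{-cu^2/\sigma^2},\tag{3}$$
where $\mathbf n$ is the inward normal.

For (b), let $\psi(x)=|\iota(x)-\iota(x_i)|^2$. Then $P\psi-\psi\le C\sigma^2$. Near a boundary this uses (3) and the convexity bound $\mathbf n\cdot(x-x_i)\le u$.

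For (c), note that $K_2(i,j)\ge c\sigma^{-d}$ when $\rho(x_i,x_j)\le10c_0\sigma$. Hence $C\mathcal E(f)$ bounds the total variance within small cells. It also bounds $\sigma^d\sum(f_Q-f_{Q'})^2$, where $f_Q$ are cell means and the sum runs over nearby cells. Interpolating these means with a partition of unity gives $\tilde f$ with $\int|\nabla\tilde f|^2\le C\sigma^{-2}\mathcal E(f)$. Apply the Poincaré inequality on balls of $M$, which have bounded overlap when centered on a $\delta$-net $\{z\}$. We get
$$\sum_z\sum_{\rho(x_i,z)\le4\delta}\pi_i(f_i-f_z)^2\le C(\delta/\sigma)^2\mathcal E(f),\tag{4}$$
where $f_z$ is the $\pi$-mean on the ball. Use the small cells for $\delta=\sigma$. For larger $\delta$, group them by nearest net point.

For (d), inequality (4) with $\delta=1$ gives the gap. Put $u_k=\|K_k(i,\cdot)\|^2\le C\sigma^{-d}$. By (c),
$$u_k\le C(\delta/\sigma)^2(u_k-u_{k+1})+C\delta^{-d}.$$
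Taking $\delta\asymp u_k^{-1/d}$ gives $u_k-u_{k+1}\ge c\sigma^2u_k^{1+2/d}$ while $u_k$ exceeds a constant. This is Nash's iteration, and it yields $u_k\le C(1+(\sigma^2k)^{-d/2})$. Cauchy–Schwarz and the gap finish the proof. For the continuum walk, replace sums by integrals. ∎

Suppose now that $\ell\to\infty$ and that $\tau=\kappa\sigma^2\ell$ converges. Put $N=\tau^{-d/2}$. If the limit is positive, let $k_\tau$ be the heat kernel of $\mathcal L=\Delta+2\nabla\log p\cdot\nabla$ relative to $\pi_\infty$, with Neumann conditions. If $\tau\to0$, instead define
$$k_\tau(x,y)=(4\pi\tau)^{-d/2}e^{-\rho(x,y)^2/4\tau}/\pi_\infty(x).$$
Write $\gamma_x=k_\tau(x,\cdot)$ and $g_i=K_\ell(i,\cdot)$. Riemann sums give $\langle\gamma_x,\gamma_y\rangle=k_{2\tau}(x,y)+o(N)$ on compact subsets of the interior.

**Lemma 6.** *For regular positions, $\sum_i\pi_i\|g_i-\gamma_{x_i}\|^2=o(N)$.*

*Proof.* We first show that $\sup_\phi|\langle g_i-\gamma_{x_i},\phi\rangle|\to0$ in $\pi$-mean. The supremum is over $|\phi|\le1$ with Lipschitz constant at most $\tau^{-1/2}$.

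If $\tau\to0$, this is the martingale central limit theorem in normal coordinates, using the step moments above.

Otherwise, let $\phi$ be an eigenfunction of $\mathcal L$. By (3) and the Neumann condition, $\sigma^{-2}(P-I)\phi$ is bounded. It converges to $\kappa\mathcal L\phi$ in the interior, and hence in $L^2(\pi)$. Telescoping gives $\|P^\ell\phi-e^{\tau\mathcal L}\phi\|\to0$. Completeness of the eigenfunctions and the Arzelà–Ascoli theorem give the claim.

Next, Lemma 5(d) and the spectral theorem give $g_i\le CN$ and $\mathcal E(g_i)\le CN/\ell$. Fix a small $\eta>0$, and interpolate the ball means in (4) at scale $\delta=\eta\sqrt\tau$. This gives $\tilde g$ with $0\le\tilde g\le CN$, Lipschitz constant $CN/\delta$, and $\|g_i-\tilde g\|^2\le C\eta^2N$. Therefore
$$\|g_i-\gamma_{x_i}\|^2\le C\eta N+\langle g_i-\gamma_{x_i},\tilde g-\gamma_{x_i}\rangle .$$
The last term is $o(N)$ in mean. Let $\eta\to0$. ∎

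## B Consistency of class co-occurrences

Fix $\theta$ and regular positions. Put $D=qL$, so that every fixed power of $R$ is $D^{o(1)}$. Since $q\le mw_{\max}$ and $d\ge2$,
$$m\sigma^2\ge q\sigma^{-d}\ge qk(\sigma^2k)^{-d/2}\qquad(k\ge1).\tag{5}$$
In particular $B\ge cD$.

Let $\mu$ be the law of a stationary passage. By Lemma 5(d), the four parts and the two query passages have joint density $1+o(1)$ relative to independent copies, uniformly. We therefore treat them as independent. Given $\rho_*\le r$, each query passage has law at most $C\mu$, by Lemma 5(a). Irregular positions are negligible because $n^{-2}=o(r^d)$.

### B.1 Sampling passages

Let $\hat\mu,\hat\mu'$ be the empirical laws of the $\omega_a$ and the $\omega'_b$. Write
$$\|G\|_{\mu,\lambda}=\sup_{|f|,|f'|\le1}\iint f(\omega)G(\omega,\omega')f'(\omega')\,d\mu\,d\lambda .$$
The next lemma adapts cut norm sampling (Alon et al., 2003; Rudelson and Vershynin, 2007) to dependent passages.

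**Lemma 7.** *Let $G$ be symmetric, with $\iint G^2d\mu\, d\mu\le B/D$ and $\int(\int|G|d\mu)^2d\mu\le1$. Then*
$$\mathbb E\int\Big|\int G(\omega,\cdot)\,d(\hat\mu'-\mu)\Big|\,d\mu(\omega)\le CD^{-1/2},\tag{6}$$
$$\mathbb E\|G\|_{\hat\mu,\hat\mu'}\le\|G\|_{\mu,\mu}+CD^{-1/8}.\tag{7}$$

*Proof.* Condition each $\omega_a$ on the text up to $L$ steps before its start, and average these conditional laws over $a$. The result is $\varphi\mu$, where $\varphi(\omega)$ is the average of $K_L(\cdot,j)$ along the conditioning tokens and $j$ is the first word of $\omega$. Lemma 5(d) and (5) give
$$\mathbb E\|\varphi-1\|_{L^2(\mu)}^2\le C(\sigma^2L)^{-d/2}/(m\sigma^2)\le C/D .$$
Integrals against $\hat\mu-\varphi\mu$ are averages of $B$ martingale differences. The same holds for $\hat\mu'$. Orthogonality of the differences and Cauchy–Schwarz give (6).

For (7), fix any probability law $\lambda$ on passages. Put $e_\lambda(\omega)=\int|G(\omega,\cdot)|d\lambda$, $b=\lceil B/\sqrt D\rceil$ and $\Lambda=D^{1/8}$. Choose a sign function $f$ such that $F=\int Gf\,d\lambda$ satisfies $\hat\mu|F|=\|G\|_{\hat\mu,\lambda}$.

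Draw $y_1,\dots,y_b\sim\lambda$ independently of everything else. For $\epsilon\in\{\pm1\}^b$ set $F_\epsilon=b^{-1}\sum_k\epsilon_kG(\cdot,y_k)$. With $\epsilon_k=f(y_k)$, the expected distance from $F_\epsilon$ to $F$ is at most $(b^{-1}\iint G^2d\mu\, d\lambda)^{1/2}$, both in $L^1(\mu)$ and in $L^1(\hat\mu)$.

Given the $y_k$, Azuma's inequality for the $2^b$ functions $\min(|F_\epsilon|,\Lambda)$ yields
$$\mathbb E\max_\epsilon(\hat\mu-\mu)\min(|F_\epsilon|,\Lambda)\le C\Lambda\big(\sqrt{b/B}+D^{-1/2}\big)\le CD^{-1/8}.$$
Since $|F|\le e_\lambda$, it follows that
$$\mathbb E\|G\|_{\hat\mu,\lambda}\le\|G\|_{\mu,\lambda}+\mu(e_\lambda-\Lambda)_++2\Big(b^{-1}\!\iint G^2d\mu\, d\lambda\Big)^{1/2}+CD^{-1/8}.$$
Apply this with $\lambda=\hat\mu'$, and then to the second sample with $\lambda=\mu$. The square-root terms have mean $O(D^{-1/4})$. Finally, $\mu(e_\mu-\Lambda)_+\le1/\Lambda$, and (6) for $|G|$ compares $e_{\hat\mu'}$ with $e_\mu$. ∎

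### B.2 Classes are few and small

Let $x(\omega)$ be the position of the first word of $\omega$. Give class $k\ge1$ the center $z_k=x(\omega'_{b_k})$, and let $z_0$ be arbitrary.

**Lemma 8.** *With probability tending to one, $J\le R^CN$, and an independent passage $\omega\sim\mu$ receives a class $k$ with $\rho(x(\omega),z_k)\le2\sqrt{\tau/R}$.*

*Proof.* **Weights.** Put
$$\nu_\omega(i)=\frac{\#_i(\omega)}{L\pi_i},\qquad\alpha_i=\frac{m\pi_i}{q(1+\#_i^0)},\qquad\bar\alpha_i=\frac{\min(1,mw_i)}q .$$
The algorithm is unchanged by rescaling $W$, so we take $W(\omega,\omega')=\langle\nu_\omega,\alpha\nu_{\omega'}\rangle$.

The probability vector $(w_i\bar\alpha_i)$ has entries at most $w_{\max}/q=o(\sigma^d/\log n)$. By Bernstein's inequality, we may include $A_\sigma\bar\alpha\asymp1$ in the definition of regular positions.

From any start, the mean hitting time of word $i$ is at most $1/\pi_i+2\sum_{k\ge1}\max|K_k-1|$. By (2) and Lemma 5(d), this is at most $C/\pi_i$. So $\#_i^0$ dominates a binomial variable with parameters $\lfloor cm\pi_i\rfloor$ and $\frac12$. Since $\alpha_i/\bar\alpha_i\asymp(1+m\pi_i)/(1+\#^0_i)$, this and Markov's inequality give
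$$\mathbb E(\alpha_i/\bar\alpha_i)^2\le C,\qquad\mathbb P(\alpha_i<\eta\bar\alpha_i)\le C\eta .\tag{8}$$
Let $W^\flat$ be the kernel with weights $\alpha^\flat=\min(\alpha,R^2\bar\alpha)$. Then $\mathbb E\iint|W-W^\flat|\le C/R^2$. Unlabeled integrals are with respect to $\mu$.

**Smoothing by passages.** Let $T$ be the map $g\mapsto\langle\nu_\omega,g\rangle$ into $L^2(\mu)$. Then $T^*T=L^{-2}\sum_{k,k'\le L}P^{|k-k'|}$. At an eigenvalue $\lambda$ of $P$, this is at most $\min(1,4/(L(1-\lambda^2)))$. Hence
$$\|T^*f\|^2+L\,\mathcal E(T^*f)\le5\|f\|^2_{L^2(\mu)}.\tag{9}$$
By duality, Lemma 5(c) and $\|\bar\alpha\|^2\le C/q$, we get $\|T(\bar\alpha-A_\sigma\bar\alpha)\|^2_{L^2(\mu)}\le C/D$. Thus $T\bar\alpha$ has bounded second moment, and it exceeds a positive constant with probability $1-o(1)$.

Now consider $e(\omega)=\int W(\omega,\cdot)=T\alpha(\omega)$. By (8) it has bounded mean. It is also bounded away from zero in probability, because
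$$T\alpha\ge\eta\big(T\bar\alpha-T(\bar\alpha\mathbf 1_{\alpha<\eta\bar\alpha})\big)$$
and the subtracted term has mean $O(\eta)$.

**Second moment.** Write $\int\nu_\omega(i)\nu_\omega(j)\,d\mu=\mathbf 1_{i=j}/(L\pi_i)+\Gamma(i,j)$. Lemma 5(d) gives $0\le\Gamma\le C\sigma^{-d}(\log L)/L$. Also $\sum\pi_i\pi_j\bar\alpha_i\bar\alpha_j\Gamma(i,j)\le\int(T\bar\alpha)^2\le C$. Therefore
$$\iint\langle\nu_\omega,\bar\alpha\nu_{\omega'}\rangle^2\le\frac{2\sum_i\bar\alpha_i^2}{L^2}+\frac{C\sigma^{-d}\log L}{L}\le\frac{Cm}{qL^2}\le\frac{CB}D .$$
Here we used $\sum\bar\alpha_i^2\le m/q$, $m/q\ge1/w_{\max}$, $L\le C\sigma^{-2}$ and (2).

Thus (6) applies to $W^\flat/CR^2$. The empirical row means of $W$ approximate $e$ in $L^1$. In particular, $\overline W$ is bounded above and away from zero in probability.

**A flat approximation.** Let $\delta=\sigma\sqrt L/R^4$ and
$$W^0(\omega,\omega')=\langle A_\delta\nu_\omega,\alpha^\flat A_\delta\nu_{\omega'}\rangle .$$
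Then $0\le W^0\le CR^2\delta^{-d}\le R^CN$, and its row integrals are at most $CR^2$. By (5), $\iint(W^0)^2\le R^CB/D$.

Let $F=T^*f$ with $|f|\le1$, and split $F-A_\delta F$ at $A_\sigma F$. Using $\bar\alpha\le1/q$ on the first piece and $A_\sigma\bar\alpha\le C$ on the second, (9) gives
$$\|F-A_\delta F\|_{L^2(\bar\alpha\pi)}\le C(q^{-1/2}+\delta/\sigma)\,\mathcal E(F)^{1/2}\le CR^{-4}.$$
Also $\|A_\delta F\|_{L^2(\bar\alpha\pi)}\le C$. Hence $\|W^\flat-W^0\|_{\mu,\mu}\le CR^{-2}$.

Apply (7) to $(W^\flat-W^0)/R^C$, and use Grothendieck's inequality $\|\cdot\|_*\le2\|\cdot\|_{\hat\mu,\hat\mu'}$. We obtain $\|W-W^0\|_*=O_P(R^{-2})$. So $W^0$ is feasible in step 2 with probability tending to one. This bounds $S_{\max}$, and therefore $J$.

**Locality.** Call two passages *far* if their positions are more than $\Delta=\sqrt{\tau/R}$ apart. Apply the triangle inequality through the shared word. Reversibility and Lemma 5(b) then give
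$$\mathbb E\iint W(\omega,\omega')\,\rho(x(\omega),x(\omega'))\le C\sigma\sqrt L=o(\Delta).\tag{10}$$
The kernel $1-\exp(-|\iota(x)-\iota(x')|^2/\Delta^2)$ is a difference of two Gram kernels of unit vectors. It is at most $C\rho/\Delta$, and at least $c$ on far pairs. Testing $W-S$ against it shows that $B^{-2}\sum_{\rm far}S_{ab}=o_P(1)$.

Call $a$ *bad* if it has no label or is far from the center of its label. Let $S_a$ be the mean of row $a$. Over the draws in step 3,
$$S_a\,\mathbb P(a\text{ bad})\le B^{-1}\sum_{b\text{ far from }a}S_{ab}+S_ae^{-JS_a/S_{\max}},$$
and the last term is at most $\overline W/R$. The row means of $S$ approximate those of $W$, and hence $e(\omega_a)$, in $L^1$. Thus $B^{-1}\sum_{a\text{ bad}}e(\omega_a)=o_P(1)$.

Finally, take a new passage with $B^{-1}\sum_aW(\omega,\omega_a)\ge\eta$. This excludes a probability that is arbitrarily small when $\eta$ is small. Such a passage selects $a$ with total probability at most $e(\omega_a)/(\eta B)$, so it selects a bad $a$ with probability $o(1)$. By (10), it selects a far $a$ with probability $o(1)$. ∎

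### B.3 Proofs of Proposition 3 and Corollary 2

Condition on the classifier. Let $P_u$ be the probability of class $u$. Let $\bar g_u$ be the mean of $g_i$ given class $u$, where $i$ is the first word of the passage.

Conditional means minimize squared error. Comparing $\bar g_u$ with $\gamma_{z_u}$, Lemmas 6 and 8 therefore give
$$\mathbb E\|\bar g_u-\gamma_{x(\omega)}\|^2=o_P(N).$$
For the queries, with positions $x,y$ and classes $u,v$, it follows that
$$\langle\bar g_u,\bar g_v\rangle=k_{2\tau}(x,y)+o_P(N),$$
and likewise for $(u,u)$ and $(v,v)$. All three main terms have order $N$, since $\rho_*=O(\sqrt\tau)$.

The classifier ignores word order and the chain is reversible. So the first and last words of a passage have the same law given its class. Consequently
$$\mathbb EC_{uv}=m'P_uP_v\langle\bar g_u,\bar g_v\rangle,$$
where $m'\asymp m$ is the number of times counted. Each summand of $C_{uv}$ depends on $O(\sigma^{-2})$ consecutive tokens, so the spectral gap gives $\operatorname{Var}C_{uv}\le C\sigma^{-2}\mathbb EC_{uv}$.

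With probability $1-O(1/R)$, both query classes have probability at least $1/(R(J+1))$. Then (5) gives $\sigma^2\mathbb EC_{uv}\ge q\ell/R^C\to\infty$. Chebyshev's inequality, applied to the three counts, yields
$$\hat\rho^{\,2}=4\tau\log\frac{k_{2\tau}(x,x)\,k_{2\tau}(y,y)}{k_{2\tau}(x,y)^2}+o_P(\tau).$$

If $r\to0$, the right side is $\rho_*^2+o_P(r^2)$. If $r$ is constant, use Varadhan's formula: $-4\tau\log k_\tau(x,y)\to\rho(x,y)^2$ as $\tau\to0$, for interior points $x,y$ (Varadhan, 1967; Norris, 1997, for Neumann kernels). Let $n\to\infty$, then $\theta\to0$, and diagonalize. This proves Proposition 3, and with it sufficiency in Theorem 1. ∎

Parts 1 and 2 of Corollary 2 follow from Theorem 1 by computing $q$. Equal weights give $q=\min(1,m/n)$. The power law gives $q\asymp\min(1,m/n)^{(1-\beta)/\beta}$ when $m\ge n^{1-\beta}$. For smaller $m$, both sides are $O(w_{\max})=o(\sigma^2)$.

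For part 3, (5) gives $m\sigma^2\to\infty$, so Proposition 3 covers all but a vanishing fraction of pairs $(s,t)$. After clipping to $[0,1]$, the squared distance matrix has Frobenius error $o_P(m)$. The centered Gram matrix of the token positions has $d$ nonzero eigenvalues, each of order $m$. The Davis–Kahan theorem then gives consistency of classical multidimensional scaling. ∎

## C Necessity in Theorem 1

Pass to a subsequence on which $qr^2/\sigma^2$ is bounded. Put $\ell=\lfloor\theta r^2/\sigma^2\rfloor$, with $\theta$ a small constant. Then $\ell\to\infty$, and $q\ell$ is as small as we wish.

**A comparison law.** Define $\mathbb Q$ by drawing three independent objects:

- positions $\xi=(x_i)$;
- a stationary continuum walk $y_{-\ell},\dots,y_\ell$;
- independent words $j_{-\ell},\dots,j_\ell$ with law $w$.

Set $X_{s+k}=j_k$. Continue the text forward from $y_\ell$ and backward from $y_{-\ell}$ by rule (1), using $\xi$. Let $z_u$ be the position of token $u$, which is $y_{u-s}$ inside the window.

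Let $\mathcal H$ be the event that each $j_k$ occurs only once in the text. On $\mathcal H$, let $\xi'$ be $\xi$ with each word $j_k$ moved to $y_k$.

Under $\mathbb P$, generate $\xi'$ and the text from the true model. Then obtain $\xi$ by redrawing the positions of the window words.

Let $Z,Z'$ be the normalizers for $\xi,\xi'$, and let $u^-$ be the neighbor of $u$ toward $s$. On $\mathcal H$, the factors $w$, $p$ and $H$ cancel, leaving
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{Z_\infty(y_0)\sum_iw_iZ'(x'_i)}{Z'(y_0)\int Z_\infty p}\prod_{u\ne s}\frac{Z'}{Z}(z_{u^-})\prod_{0<|u-s|\le\ell}\frac{Z}{Z_\infty}(z_{u^-}).$$
For regular $\xi$ we have $Z\asymp1$ and $|Z'-Z|\le C\ell w_{\max}\sigma^{-d}=o(1)$. The ratio is therefore at most $Ce^{CS_1+S_2}$, where
$$S_1=\sum_{u,k}w_{j_k}H(z_u,y_k),\qquad S_2=\sum_{0<|u-s|\le\ell}\Big(\frac Z{Z_\infty}(z_{u^-})-1\Big).$$

**Bounding the ratio.** Work under $\mathbb Q$, conditioned on $\mathcal N=\{\rho(y_0,z_t)\le r\}$. Given regular $\xi$, the path $y$ and the words $j_k$, this event has probability $\asymp r^d$. Conditioning therefore changes their law by a bounded factor.

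By Lemma 5(d), the conditional expected number of occurrences of word $i$ outside the window is at most $Cw_im_1$, where
$$m_1=m+\sigma^{-d}\log(1/\sigma)+\sigma^{-2}r^{-d}.$$
The second term covers times near the window. The third covers times within $\sigma^{-2}$ of $t$.

With probability $1-O(q\ell)$, every $j_k$ satisfies $mw_{j_k}\le1$. Moreover
$$\mathbb E[w_{j_k};\,mw_{j_k}\le1]\le\min(q/m,w_{\max}).$$
Restrict to this event. The expected number of outside repetitions of the $j_k$, and the expected outside part of $S_1$, are then each at most
$$C\ell m_1\min(q/m,w_{\max})\le Cq\ell+o(1).$$
Here we used (2) and $r^{2-d}\le\sigma^{2-d}$. Two of the $j_k$ coincide with probability $O(\ell^2w_{\max})=o(1)$.

By Lemma 5(d) for the continuum walk, the inside part of $S_1$ has mean at most $Cw_{\max}\ell\sigma^{-d}\log(1/\sigma)=o(1)$.

Before conditioning on $\mathcal N$, and given $y$, the sum $S_2$ is a centered sum of independent functions of the $x_i$. Its variance is at most
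$$Cw_{\max}\sum_{k,k'}\int H(y_k,x)H(x,y_{k'})p(x)\,dx,$$
whose mean obeys the same $o(1)$ bound.

Thus, for small $\theta$, we have $d\mathbb Q/d\mathbb P\le C$ on a subset of $\mathcal H\cap\mathcal N$ with conditional probability at least $2/3$. A consistent estimator satisfies $\mathbb P(\mathcal N,|\hat\rho-\rho_*|>\varepsilon r)=o(r^d)$. For every $\varepsilon>0$ and large $n$, it would therefore satisfy
$$\mathbb Q\big(|\hat\rho-\rho(y_0,z_t)|\le\varepsilon r\ \big|\ \mathcal N\big)\ge\tfrac12.\tag{11}$$

**The contradiction.** By Lemma 5(b), we can fix $\Lambda$ so that $\rho(y_0,y_{\pm\ell})\le\Lambda r$ with conditional probability at least $3/4$.

Under $\mathbb Q$, the point $y_0$ is independent of $\xi$ and the text given $y_{\pm\ell}$. The triple $(y_{-\ell},y_0,y_\ell)$ has density at most $C_\theta r^{-2d}$. On the intersection of these events, three constraints hold:

- the pair $y_{\pm\ell}$ lies in a set of volume $O(r^d)$;
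- $z_t$ lies within $O(r)$ of $y_\ell$, which has probability $O(r^d)$;
- $y_0$ lies in a shell about $z_t$ of volume $O(\varepsilon r^d)$.

The intersection thus has probability $O(\varepsilon r^d)$. By (11), it has probability at least $\mathbb Q(\mathcal N)/4\ge cr^d$. This is impossible for small $\varepsilon$. ∎

## D Proof of Theorem 4

Call $[s,u]$ a *loop* if $(s,u)\in\mathcal I$. A *cut time* is a time interior to no loop. We use two results of Lawler (1996). For $d=2,3$ there is $\zeta\in(0,1)$ such that:

- the cut times of $Y[0,1]$ almost surely have Hausdorff dimension $1-\zeta$;
- for a Brownian path, $\mathbb P(Y[0,1]\cap Y[1+x,2+x]=\emptyset)=x^{\zeta+o(1)}$ as $x\to0$.

Fix $\gamma=(1-\zeta)/16$, a margin $\delta>0$, and $\beta\in(4\gamma,1-\zeta)$. By Frostman's lemma and measurable selection, there is an $\mathcal I$-measurable measure $\lambda$ on the cut times in $[\delta,1-\delta]$ with $\lambda(I)\le|I|^\beta$ for all intervals $I$. We take it nonzero whenever that set has dimension above $\beta$. Only countably many cut times are endpoints of loops, so $\lambda$-almost every time lies in no loop.

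For dyadic $\varepsilon$, let $\mathcal I_\varepsilon$ be the set of loops of duration at least $\varepsilon$. Let $O_\varepsilon$ be the set of times that they do not cover. The measure $\lambda_\varepsilon=\mathbb E[\lambda\mid\mathcal I_\varepsilon]$ is carried by $O_\varepsilon$ and obeys the same interval bound. By martingale convergence, $\lambda_\varepsilon\to\lambda$ weakly, almost surely.

### D.1 Most cut times have room to turn

Define the clearance
$$G_\varepsilon(t)=\min\Big\{\frac{|Y_u-Y_s|}{(u-s)^{1/2+\gamma}}:\ s\le t\le u,\ u-s\ge\varepsilon\Big\}.$$

**Lemma 9.** *If $\beta$ is close enough to $1-\zeta$, then $\lim_{c\to0}\limsup_{\varepsilon\to0}\mathbb E\,\lambda_\varepsilon\{G_\varepsilon\le c\}=0$.*

*Proof.* **A hitting estimate.** There is $\eta\in(0,1)$ with the following property. Outside an event of probability $O(g)$, for all $s$ in a fixed bounded interval, an independent Brownian motion started within $g$ of $Y_s$ misses $Y[s-1,s]$ for unit time with probability $O(g^\eta)$.

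To prove it, restrict $s$ to a grid of mesh $g^3$ and run $Y$ backward from $s$. Consider the dyadic shells about $Y_s$ with radii between $2g$ and $\sqrt g$. Call a shell good if Brownian motion from any point of its inner sphere hits the crossing by $Y$, before reaching the outer sphere, with probability at least $p_0$.

Brownian paths have positive capacity for $d\le3$. Hence each shell is good, given the earlier crossings, with probability tending to one as $p_0\to0$. For small $p_0$, half the shells are good with probability at least $1-g^4$. A union bound over the grid proves the estimate. The errors from the grid and from the time limits are smaller than any power of $g$.

**Near-loops.** Let $h\in[\varepsilon,h_0]$ be dyadic, with $h_0$ small, and put $g=h^\gamma$. A *near-loop* is an interval $[s,u]$ with $h\le u-s\le2h$ and $|Y_u-Y_s|\le g\sqrt h$. Cover $[\delta,1-\delta]$ by intervals $I$ of length $h/4$, and divide each into cells of length $\asymp hg^{\eta/2}$.

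Fix a cell, and stop $Y$ at the first time $u$ that ends a near-loop $[s,u]$ containing it. By the hitting estimate and scaling, the probability that this happens and $Y[u,u+h]$ misses $Y[s-h,s]$ is $O(g^\eta)$. If the two pieces meet, a loop of duration at least $h$ covers the cell.

So there is an event $E_I$ of probability $O(g^{\eta/2})$, determined by the increments within $4h$ of $I$, with the following property. Off $E_I$, no near-loop contains a whole cell of $I$ that meets $O_\varepsilon$.

Off $E_I$, a near-loop containing a point of $I\cap O_\varepsilon$ must therefore have an endpoint in that point's cell. Suppose two such points have the right endpoints in their cells. Their cells are then equal or adjacent, since otherwise the later near-loop would contain the earlier cell. The same holds for left endpoints. Hence near-loops meet $I\cap O_\varepsilon$ in at most four cells.

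**Summing over scales.** Given the increments within $4h$ of $I$, the probability that $I$ meets $O_\varepsilon$ is at most $h^{\zeta-o(1)}$, except on an event of probability smaller than any power of $h$.

Indeed, meeting $O_\varepsilon$ forces the earlier and later parts of the path to be disjoint. Discard a further interval of length $h^{1-a}$, with $a>0$ arbitrarily small. Suppose the conditioned displacement is at most $h^{(1-a)/2}$. The total displacement between the two parts then has density at most a constant times that of a centered Gaussian of variance $2h^{1-a}$, and Lawler's estimate applies.

The expected $\lambda_\varepsilon$-mass covered by near-loops at scale $h$ is thus at most
$$h^{\zeta-1-o(1)}\big(h^\beta g^{\eta/2}+(hg^{\eta/2})^\beta\big)\le h^{\beta+\zeta-1+\beta\gamma\eta/2-o(1)} .$$
For $\beta$ near $1-\zeta$ the exponent is positive. The sum over $h\le h_0$ then tends to zero with $h_0$, uniformly in $\varepsilon$.

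At all other times, $G_\varepsilon\ge\min(\frac12,G_{h_0})$. The function $G_{h_0}$ is continuous and positive $\lambda$-almost everywhere. Weak convergence of $\lambda_\varepsilon$ finishes the proof. ∎

### D.2 Integration by parts

Fix a coordinate plane. Let $f=|Y_b-Y_a|^2$, with $0\le a<\delta$ and $1-\delta<b\le1$.

A *pivot* at time $t$ rotates all later increments in this plane. Write $\partial_t$ for the derivative in its angle. Pivots at the times $t_k=k\varepsilon^2$ commute and preserve Wiener measure. They define a torus action with angles $\theta_k$, and we write $\partial_k=\partial_{t_k}$.

A pivot at $t_k$ changes $|Y_u-Y_s|$ only if $s<t_k<u$. This gives the key invariance:

> As $\theta_k$ varies, $\mathcal I_\varepsilon$ is constant on the set where $G_\varepsilon(t_k)>0$.

Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to 0 on $[0,c]$ and to 1 on $[2c,\infty)$. Put
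$$\lambda_k=\lambda_\varepsilon[t_k,t_{k+1}),\qquad v_k=\chi(G_\varepsilon(t_k))\tanh(\partial_kf),$$
$$A^\varepsilon=\sum_k\lambda_kv_k\,\partial_kf\ge0,\qquad D^\varepsilon=\sum_k\lambda_k\,\partial_kv_k .$$
Each $v_k$ is Lipschitz on every orbit of the torus.

Let $\Xi$ be bounded and $\mathcal I_\varepsilon$-measurable, and let $\phi\in C_c^1(\mathbb R)$. Along each circle in $\theta_k$, the factor $\Xi\lambda_k$ is constant on the support of $v_k$. Integrating $\partial_k(v_k\phi(f))$ around that circle and summing over $k$ gives
$$\mathbb E[\Xi\,\phi'(f)A^\varepsilon]=-\mathbb E[\Xi\,\phi(f)D^\varepsilon].\tag{12}$$

We next bound $D^\varepsilon$ in $L^2$. For $k\ne l$, consider the two-torus of $(\theta_k,\theta_l)$ and the open set where both clearances are positive. On each of its components, $\lambda_k\lambda_l$ is constant and the form $v_k\,dv_l$ has compact support. Stokes' theorem gives $\int\lambda_k\lambda_l\,dv_k\wedge dv_l=0$. Consequently
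$$\mathbb E(D^\varepsilon)^2=\mathbb E\sum_{k,l}\lambda_k\lambda_l\,(\partial_lv_k)(\partial_kv_l).$$

Let $K$ be the Hölder seminorm of $Y$ with exponent $\frac12-\gamma$. It has all moments. Only intervals containing both $t_k$ and $t_l$ contribute to $\partial_lG_\varepsilon(t_k)$, and on them $|\partial_l|Y_u-Y_s||\le K(u-s)^{1/2-\gamma}$. Also $|\partial_k\partial_lf|\le CK^2$. Hence
$$|\partial_lv_k|\le C_c(1+K)^2\max(\varepsilon,|t_k-t_l|)^{-2\gamma}.$$
Since $4\gamma<\beta$, the interval bound on $\lambda_\varepsilon$ gives $\mathbb E(D^\varepsilon)^2\le C_c$, uniformly in $\varepsilon$.

Take weak $L^2$ limits $A_c,D_c$ along a subsequence. Identity (12) persists, and it extends to every bounded $\mathcal I$-measurable $\Xi$. Thus, almost surely,
$$\big|\mathbb E[\phi'(f)A_c\mid\mathcal I]\big|\le\|\phi\|_\infty\,\mathbb E\big[|D_c|\ \big|\ \mathcal I\big]\quad\text{for all }\phi .$$
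A finite measure on $\mathbb R$ whose derivative is a finite measure has a density. So the conditional law of $f$, weighted by $A_c$, is absolutely continuous.

It remains to remove the cutoff. Put
$$A=\int(\partial_tf)\tanh(\partial_tf)\,d\lambda(t).$$
Without the factors $\chi$, the sums $A^\varepsilon$ converge to $A$ in $L^2$. Hence $0\le A_c\le A$. For $t\in[t_k,t_{k+1})$ we have $G_\varepsilon(t_k)\ge G_\varepsilon(t)-K\varepsilon^{1/2-3\gamma}$. Lemma 9 and Cauchy–Schwarz therefore give $\mathbb E(A-A_c)\to0$ as $c\to0$. We conclude that the conditional law of $f$, restricted to $\{A>0\}$, is absolutely continuous.

Finally, let $\delta,a,b$ range over the rationals and the plane over the coordinate planes. Almost surely $\lambda\ne0$ for some $\delta$. Take $t$ in its support. The derivative $\partial_tf$ vanishes for all planes only if $Y_a,Y_t,Y_b$ are collinear. This cannot hold for all $a,b$, since no Brownian segment lies in a line. By continuity in $t$, one of the countably many events $\{A>0\}$ occurs. Each $f$ is constant on congruence classes, so every class has conditional probability zero.

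For $d=3$, we can always take $a=0$ and $b=1$. Given $Y_1$, the component of $Y$ orthogonal to $Y_1$ is a planar Brownian bridge, which does not vanish on $(0,1)$. Collinearity is thus excluded, and $|Y_1|$ has an absolutely continuous conditional law. ∎

## References

N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. 2003. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67.

J. Bäumler and T. Hutchcroft. 2026. On self-similar random quotients of the line. arXiv:2610.39953.

P. Brown, V. Della Pietra, P. deSouza, J. Lai and R. Mercer. 1992. Class-based n-gram models of natural language. *Comput. Linguist.* 18.

B. Green and T. Tao. 2008. The primes contain arbitrarily long arithmetic progressions. *Ann. of Math.* 167.

O. Guédon and R. Vershynin. 2016. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields* 165.

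T. Hashimoto, D. Alvarez-Melis and T. Jaakkola. 2016. Word embeddings as metric recovery in semantic spaces. *TACL* 4.

H. Huang, P. Jiradilok and E. Mossel. 2024. Reconstructing the geometry of random geometric graphs. *COLT*.

J. Kleinberg and É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49.

G. Lawler. 1996. Hausdorff dimension of cut points for Brownian motion. *Electron. J. Probab.* 1.

N. Madras and A. Sokal. 1988. The pivot algorithm. *J. Stat. Phys.* 50.

J. Norris. 1997. Heat kernel asymptotics and the distance function in Lipschitz Riemannian manifolds. *Acta Math.* 179.

J. Qiu, C. Wang, B. Liao, R. Peng and J. Tang. 2020. A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. *NeurIPS*.

T. Richthammer. 2007. Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.* 274.

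M. Rudelson and R. Vershynin. 2007. Sampling from large matrices. *J. ACM* 54.

J. Sanders, A. Proutière and S.-Y. Yun. 2020. Clustering in block Markov chains. *Ann. Statist.* 48.

D. Shiraishi. 2026. Graph distance and percolation dimension of three-dimensional Brownian motion. arXiv:2610.32137.

S. R. S. Varadhan. 1967. Diffusion processes in a small time interval. *Comm. Pure Appl. Math.* 20.

A. Zhang and M. Wang. 2020. Spectral state compression of Markov processes. *IEEE Trans. Inf. Theory* 66.
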